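# Sharp Limits on the Gain from Overlapping Low-Rank Blocks in HSI Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local low-rank methods for hyperspectral image (HSI) denoising, such as the MLTL2p method of Liu, Yu, Lu and Chen, require every block of the image to have low rank and allow the blocks to overlap. We determine how much the overlap can help in the worst case under Gaussian noise of variance $\sigma^2$. Consider full band blocks with $P$ pixels, $B$ bands and spectral rank at most $r$, placed so that each interior pixel is covered $H$ times. The minimax squared error per block area is
$$(1+o(1))\,\sigma^2 r\max\{P,\;B+P/H\}.$$
This holds for fixed $r$, uniformly in the stride, as $P$, $B$ and the number of blocks along each spatial side tend to infinity. Overlap therefore lowers the risk by an asymptotic factor of at most $2-1/H$, and this factor is attained. The matching estimator takes exponential time. For Tucker blocks of size $b_1\times b_2\times b_3$ and rank $(n_1,n_2,n_3)$, we show that full overlap leaves at most $\max\{n_1n_2n_3,\sum_i n_ib_i\}$ degrees of freedom per block volume, up to a boundary term. On large images this bound is exact when the first term dominates. It is asymptotically sharp when each rank is small compared with the product of the other two.

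## 1. Introduction

An HSI is a third order tensor with two spatial modes and one spectral mode. A small region of a scene contains few materials, so small blocks of a clean HSI are close to having low rank. We study the recovery of a clean HSI $\mathcal L\in\mathbb R^{I_1\times I_2\times I_3}$ from
$$\mathcal D=\mathcal L+\mathcal N,$$
where $\mathcal N$ has independent $N(0,\sigma^2)$ entries. Our lower bounds remain valid if stripes may also be present.

Many methods exploit local low rank. Zhang et al. [17] impose it on overlapping full band blocks. Candès, Sing-Long and Trzasko [2] give unbiased risk estimates for singular value thresholding on overlapping blocks. The MLTL2p method of Liu, Yu, Lu and Chen [13] combines global, local and nonlocal Tucker approximations, with local blocks that may overlap. The analysis in [13] concerns convergence to stationary points, and it leaves open what accuracy these priors allow.

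The statistical theory of a single block is well developed. For a $P\times B$ matrix of fixed rank $r$, Donoho and Gavish [3] give a minimax lower bound of about $\sigma^2r(P+B)$. Optimal singular value shrinkage attains this value asymptotically when $P$ and $B$ are proportional and the signal strengths are fixed [4]. Rates for one Tucker block are given in [16]. Leeb [11] improves on shrinkage by denoising a globally low-rank matrix block by block. On the algebraic side, Hoşten and Sullivant [7] study matrices whose adjacent minors vanish. To our knowledge, neither the minimax constant nor the Tucker degrees of freedom have been determined for overlapping blocks.

We consider the two quantities
$$\operatorname{risk}(\mathbb V_h)=\frac{1}{\sigma^2N}\inf_{\widehat{\mathcal L}}\sup_{\mathcal L\in\mathbb V_h}\mathbb E\|\widehat{\mathcal L}(\mathcal D)-\mathcal L\|_F^2,\qquad \operatorname{dof}(\mathbb V_h)=\frac{\dim\mathbb V_h}{N},\tag{1.1}$$
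where

- the block size is $b_1\times b_2\times b_3$, the image size is $I_i=q_ib_i$, and $N=q_1q_2q_3$ is the number of disjoint blocks, or *tiles*, that fill the image;
- $h=(h_1,h_2,h_3)$, each $h_i$ divides $b_i$, and the blocks are all subtensors of the block size whose offset in mode $i$ is a multiple of the stride $b_i/h_i$;
- $\mathbb V_h$ is the set of tensors all of whose blocks have multilinear rank at most $(n_1,n_2,n_3)$, with $1\le n_i\le b_i$.

The set $\mathbb V_h$ consists of the images on which the local Tucker residual of [13] can vanish. The choice $h=(1,1,1)$ gives disjoint blocks, and $h=b=(b_1,b_2,b_3)$ gives full overlap. We have $\mathbb V_b\subseteq\mathbb V_h\subseteq\mathbb V_{(1,1,1)}$.

The paper makes three contributions.

- We bound the dimension of $\mathbb V_b$ (Theorem 3.3). For disjoint blocks, the core and factor parameters add up. Under full overlap only the larger of the two counts survives, up to a boundary term. We give matching constructions when the core dominates, and asymptotically when each rank is small compared with the product of the other two.
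- We construct an estimator for a matrix of bounded rank that is split into a fixed number of column blocks, each of width at most proportional to the number of rows (Theorem 4.4). To leading order, its risk is at most the number of global and local parameters, uniformly over all signal strengths.
- We determine the asymptotic minimax risk for full band blocks of fixed spectral rank, for every stride (Theorem 5.2). It improves on the tile-by-tile value $r(P+B)$ by a factor of up to two, and no estimator can improve on it further.

Several tools come from earlier work. The lengths in Lemma 3.1 are a truncated form of the juggling patterns of positroid theory [9]. The recursion in section 4.2 is the state evolution for low-rank estimation with Gaussian priors [12, 14]. The leave-out construction follows the cavity method and self-avoiding walk estimators [6]. Aggregation on an independent copy of the data is a standard device [15].

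Section 2 contains preliminaries, and section 3 treats Tucker blocks. Section 4 builds the estimator, section 5 applies it to HSI denoising, and section 6 concludes.

## 2. Notations and Preliminaries

### 2.1. Notations

We write $A\preceq A'$ if $A'-A$ is positive semidefinite, and $\Pi_{\mathbb E}$ for the orthogonal projector onto a subspace $\mathbb E$. A *standard Gaussian* matrix has independent $N(0,1)$ entries. Estimators may be randomized, because averaging over the randomness cannot increase the risk.

Dimension means dimension as a semialgebraic set. A set of dimension $k$ contains a smooth $k$-dimensional manifold, and a polynomial image of $\mathbb R^k$ has dimension at most $k$ [1].

We put
$$\Gamma=n_1n_2n_3,\qquad \Lambda=\sum_{i:\,n_i<b_i}n_ib_i,\qquad \rho=\max_i \frac{n_i^2}{n_1n_2n_3}.$$
The usual parameter count for one Tucker block (see [10]) gives
$$\operatorname{dof}(\mathbb V_{(1,1,1)})\le\Gamma+\sum_i n_i(b_i-n_i),\quad\text{with equality if }\rho\le1.\tag{2.1}$$

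### 2.2. Dimension and risk

The sets we consider are cones, so their normalized risk does not depend on $\sigma$. The following fact is standard.

**Lemma 2.1.** *If a cone contains a smooth $k$-dimensional manifold, then its minimax squared error is at least $k\sigma^2$. In particular, $\operatorname{risk}(\mathbb V_h)\ge\operatorname{dof}(\mathbb V_h)$.*

*Proof.* Write the manifold locally as a graph $x_0+\theta+f(\theta)$ over its tangent space, where $f$ is normal to that space and $f'(0)=0$. Fix $\eta>0$. Choose a smooth compactly supported prior on $\theta$, with finite Fisher information $I_0$, such that $\|f'\|_F^2\le\eta$ on its support.

The Fisher information of the data has trace at most $(k+\eta)/\sigma^2$. The van Trees inequality [5] therefore bounds the Bayes risk for $\theta$ below by
$$\frac{k^2}{(k+\eta)/\sigma^2+I_0}.$$
Projection onto the tangent space does not increase the error. Divide by $\sigma^2$, let $\sigma\to0$, and then let $\eta\to0$. ∎

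## 3. Degrees of Freedom of Overlapping Tucker Blocks

First, we count parameters along one mode.

**Lemma 3.1.** *Let $n\le b\le I$, and let $v_1,\dots,v_I$ be vectors such that any $b$ consecutive ones span a space of dimension at most $n$. Put $v_t=0$ for all other integers $t$. Let $\ell_t$ be the least $\ell\in\{0,\dots,b-1\}$ with*
$$v_t\in\operatorname{span}(v_{t-1},\dots,v_{t-\ell}).$$
*If there is no such $\ell$, put $\ell_t=b$ and call $t$ a pivot. Then any $b$ consecutive indices contain at most $n$ pivots, and*
$$\sum_{t=1}^I\ell_t\le n(I+b-n).$$

*Proof.* Scanning from left to right gives
$$\operatorname{rank}(v_x,\dots,v_{x+b-1})=\#\{t\in[x,x+b-1]:\ t-x<\ell_t\}.$$
Every pivot in the interval is counted, which proves the first claim.

Now sum over $x=2-b,\dots,I$. Each $t$ is counted exactly $\ell_t$ times. Each of the $I+b-1$ ranks is at most $n$. At each end, the intervals containing only $1,\dots,n-1$ indices of $[1,I]$ lower this bound by a total of $n(n-1)/2$. Hence the sum is at most $n(I+b-1)-n(n-1)$. ∎

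Second, we find large linear subspaces of $\mathbb V_b$.

**Lemma 3.2.** *Let $0\le s_i\le n_i$ be integers with $n_i-s_i\le\prod_{j\ne i}s_j$ for each $i$. Then*
$$\operatorname{dof}(\mathbb V_b)\ge s_1s_2s_3+\sum_i(n_i-s_i)(b_i-s_i).$$

*Proof.* Choose $S_i\subseteq\mathbb Z/b_i\mathbb Z$ with $|S_i|=s_i$, and choose $F_i\subseteq\prod_{j\ne i}S_j$ with $|F_i|=n_i-s_i$. Let $\Omega$ be the periodic set formed by $S_1\times S_2\times S_3$ together with the complete mode-$i$ fibers through $F_i$, for $i=1,2,3$.

Take any tensor supported on $\Omega$. In the mode-$i$ unfolding of any block, the nonzero entries lie in the $s_i$ rows indexed by $S_i$ and the $n_i-s_i$ columns indexed by $F_i$. So this unfolding has rank at most $n_i$. The stated bound is the number of points of $\Omega$ in one tile. ∎

**Theorem 3.3.** *For all block sizes, ranks and $q_1,q_2,q_3\ge1$,*
$$\Gamma\le\operatorname{dof}(\mathbb V_b)\le\max\{\Gamma,\Lambda\}+\sum_i\frac{n_i(b_i-n_i)}{q_i}.$$
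*If $\rho\le1/4$, then also $\operatorname{dof}(\mathbb V_b)\ge(1-2\sqrt\rho)^2\Lambda$.*

*Proof.* Lemma 3.2 with $s_i=n_i$ gives the lower bound $\Gamma$.

Suppose $\rho\le1/4$, and take $s_i=\lceil\sqrt\rho\,n_i\rceil$. For $\{i,j,k\}=\{1,2,3\}$ we have $n_i\le\rho n_jn_k\le s_js_k$, so Lemma 3.2 applies. Also
$$\rho^2\ge\frac{n_j}{n_in_k}\cdot\frac{n_k}{n_in_j}=n_i^{-2},$$
and hence $s_i\le(\sqrt\rho+\rho)n_i\le2\sqrt\rho\,n_i$. This gives $(n_i-s_i)(b_i-s_i)\ge(1-2\sqrt\rho)^2n_ib_i$, which proves the last claim.

For the upper bound, call mode $i$ *active* if $n_i<b_i$. We may assume that some mode is active. A mode-$i$ *tube* is a line of $q_i$ tiles in direction $i$, and there are $N/q_i$ such tubes. Given $\mathcal L\in\mathbb V_b$, apply Lemma 3.1 to the sequence of mode-$i$ slices in every tube of every active mode. In an inactive mode, declare every slice a pivot. Record the following data:

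1. for each nonpivot slice $t$ of each tube, the $\ell_t$ coefficients that express it through the preceding slices;
2. each entry of $\mathcal L$ that lies in a pivot slice of all three of its tubes.

Every unrecorded entry is a linear combination, with recorded coefficients, of entries with a smaller index sum. So for fixed values of the $\ell_t$, the tensor $\mathcal L$ is a polynomial function of the recorded numbers. There are finitely many choices of the $\ell_t$, so it suffices to bound how many numbers are recorded.

Let $a$ be the number of coefficients in item 1. Let $\pi$ be the sum, over active modes $i$, of $b_i$ times the total number of pivots in mode-$i$ tubes. Lemma 3.1 gives
$$\pi\le N\Lambda,\qquad a+\pi\le N\Lambda+N\sum_i\frac{n_i(b_i-n_i)}{q_i}.$$

A tile with $s_i\le n_i$ pivots in mode $i$ contributes $s_1s_2s_3$ entries to item 2. This product is at most $\Gamma s_i/n_i$ for each active $i$. Averaging these bounds with weights $n_ib_i/\Lambda$ gives
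$$s_1s_2s_3\le\frac{\Gamma}{\Lambda}\sum_{i\text{ active}}b_is_i.$$
The total number of recorded values is therefore at most
$$a+\frac\Gamma\Lambda\,\pi\le a+\pi+N\max\{\Gamma-\Lambda,0\}.$$
This is the required bound. ∎

**Corollary 3.4.**

(i) *If $\Gamma\ge\Lambda$, then $\operatorname{dof}(\mathbb V_b)\to\Gamma$ as $\min_iq_i\to\infty$.*

(ii) *If $\rho\to0$ and $\min_iq_i\to\infty$, then $\operatorname{dof}(\mathbb V_b)=(1+o(1))\max\{\Gamma,\Lambda\}$.*

(iii) *If $\rho<1/4$, no choice of strides reduces the degrees of freedom by a factor larger than $2(1-2\sqrt\rho)^{-2}$. The constant $2$ cannot be lowered.*

*Proof.* Statements (i) and (ii) follow directly from Theorem 3.3. For (iii), the value in (2.1) is at most $\Gamma+\Lambda\le2\max\{\Gamma,\Lambda\}$. For sharpness, take $n_i=n$ and $b_i=n^2/3$ with $n$ a large multiple of $3$. Disjoint blocks give $2n^3-3n^2$, while full overlap gives a value that tends to $n^3$ as $\min_iq_i\to\infty$. ∎

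## 4. A Two-Scale Estimator and Its Risk

A dimension count gives only a lower bound on the risk, since weak signals may be harder to estimate than strong ones. We now prove a matching upper bound for a matrix with a global and a local rank constraint.

Fix integers $J,K_0\ge1$ and a number $\gamma\ge1$. We observe
$$Y=X+Z,\qquad X=[X_1,\dots,X_J],\qquad X_j\in\mathbb R^{B\times m},\qquad m\le\gamma B,$$
where $Z$ is standard Gaussian. Put
$$K=\operatorname{rank}X\le K_0,\qquad d_j=\operatorname{rank}X_j,\qquad \Delta(X)=BK+m\sum_jd_j.$$

### 4.1. One prediction step

The bound in the next lemma is multiplicative. This is what makes the final estimate uniform in the signal strength.

**Lemma 4.1.** *Fix $D$ and $\eta>0$. Let $F\in\mathbb R^{K\times n}$, $C\in\mathbb R^{K\times d}$, $R\in\mathbb R^{D'\times K}$ and $\Psi\succeq0$ be deterministic, with*
$$d,D'\le D,\qquad FF^\top\preceq CC^\top,\qquad R^\top R\succeq\Psi.$$
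*Let $\Pi$ project onto the row space of $RF+Z$, where $Z$ is standard Gaussian. Then*
$$F(I-\Pi)F^\top\preceq(1+\eta)\,C\,(I+C^\top\Psi C/n)^{-1}C^\top$$
*with probability $1-O(1/n)$, where the constant depends only on $D$ and $\eta$.*

*Proof.* Write $F=CV^\top$ with $\|V\|_2\le1$, and put $\Xi=[V,\;Z^\top/\sqrt n]$. Both $ZZ^\top/n-I$ and $ZV/\sqrt n$ have expected squared Frobenius norm $O(1/n)$. By Markov's inequality, $\Xi^\top\Xi\preceq(1+\eta)I$ with the stated probability.

Let $L=RC/\sqrt n$ and
$$F'=C(I+L^\top L)^{-1}L^\top(RF+Z)/\sqrt n.$$
Then $F'(I-\Pi)=0$ and
$$F-F'=C(I+L^\top L)^{-1}[\,I,\;-L^\top]\,\Xi^\top.$$
Hence
$$F(I-\Pi)F^\top\preceq(F-F')(F-F')^\top\preceq(1+\eta)\,C(I+L^\top L)^{-1}C^\top.$$
Finally, $L^\top L\succeq C^\top\Psi C/n$. ∎

### 4.2. The error recursion

Let $C_j\in\mathbb R^{K\times d_j}$ have full column rank, and put $\Sigma_j=C_jC_j^\top$. Given $\bar m,\bar B,\zeta>0$, start from $E_0=(1+\zeta)^{-1}I$ and define
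$$\begin{aligned}
\Theta_t&=I-E_t, & E_{j,t}&=C_j(I+C_j^\top\Theta_tC_j/\bar m)^{-1}C_j^\top,\\
Q_{j,t}&=\Sigma_j-E_{j,t}, & E_{t+1}&=\big((1+\zeta)I+Q_t/\bar B\big)^{-1},
\end{aligned}\tag{4.1}$$
where $Q_t=\sum_jQ_{j,t}$. The matrices $E_t$ and $E_{j,t}$ will bound the errors in the left and right factors of $X$.

**Lemma 4.2.** *Let $0<\varepsilon\le1$, and let $T\ge1$ satisfy $T\ge K\log(1+1/\zeta)/\log(1+\varepsilon)$. Then*
$$\sum_j\big[\operatorname{tr}(E_T\Sigma_j)+\operatorname{tr}(\Theta_TE_{j,T-1})\big]\le\bar BK+(1+\varepsilon)\,\bar m\sum_jd_j.\tag{4.2}$$

*Proof.* The maps $\Theta_t\mapsto Q_t\mapsto\Theta_{t+1}$ preserve the order $\preceq$, and $\Theta_1\succeq\Theta_0$. So both sequences increase, and
$$\frac{\zeta}{1+\zeta}I\preceq\Theta_t\preceq I.$$
By the choice of $T$, some $t<T$ satisfies $\det\Theta_{t+1}\le(1+\varepsilon)\det\Theta_t$. All eigenvalues of $\Theta_t^{-1}\Theta_{t+1}$ are at least one, so $\Theta_{t+1}\preceq(1+\varepsilon)\Theta_t$.

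The left side of (4.2) equals $\sum_j\operatorname{tr}\Sigma_j-\operatorname{tr}(\Theta_TQ_{T-1})$, which does not increase with $T$. It therefore suffices to bound its value at $t+1$. Abbreviate $E=E_{t+1}$, $\Theta=\Theta_t$ and $Q=Q_t$. That value is
$$\operatorname{tr}(EQ)+\sum_j\operatorname{tr}E_{j,t}.$$
Since $Q\preceq\bar B(E^{-1}-I)$, the first term satisfies
$$\operatorname{tr}(EQ)\le\bar B(K-\operatorname{tr}E).\tag{4.3}$$

For the other terms, assume $d_j>0$ and put $W_j=C_j^\top\Theta C_j/\bar m\succ0$. Since $I=\Theta_{t+1}+E$,
$$\operatorname{tr}E_{j,t}\le(1+\varepsilon)\operatorname{tr}(E_{j,t}\Theta)+\operatorname{tr}(E_{j,t}E),$$
where $\operatorname{tr}(E_{j,t}\Theta)=\bar m\big(d_j-\operatorname{tr}(I+W_j)^{-1}\big)$.

The term $\operatorname{tr}(E_{j,t}E)$ is the Frobenius inner product of
$$\Theta^{1/2}C_jW_j^{-1/2}(I+W_j)^{-1/2}\quad\text{and}\quad\Theta^{-1/2}EC_jW_j^{1/2}(I+W_j)^{-1/2}.$$
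Their squared norms are $\bar m\operatorname{tr}(I+W_j)^{-1}$ and $\operatorname{tr}(E\Theta^{-1}EQ_{j,t})$. The inequality $\langle u,v\rangle\le\|u\|^2+\|v\|^2/4$ now gives
$$\operatorname{tr}E_{j,t}\le(1+\varepsilon)\,\bar m\,d_j+\tfrac14\operatorname{tr}(E\Theta^{-1}EQ_{j,t}).\tag{4.4}$$

Lastly, $\Theta^{-1}\preceq2(I-E)^{-1}$ and $Q\preceq\bar B(E^{-1}-I)$ imply
$$\operatorname{tr}(E\Theta^{-1}EQ)\le2\bar B\operatorname{tr}E.$$
Sum (4.4) over $j$ and add (4.3). The terms in $\operatorname{tr}E$ have a nonpositive total, and (4.2) follows. ∎

### 4.3. The estimator

For $0<\varepsilon\le1/2$, set
$$\zeta=\frac{\varepsilon^3}{400K_0},\qquad T=\Big\lceil\frac{K_0\log(1+1/\zeta)}{\log(1+\varepsilon)}\Big\rceil,\qquad G=\lceil2T/\varepsilon\rceil.$$

We may assume that $G$ divides $B$ and $m$. Otherwise we add fewer than $G$ rows, and fewer than $G$ columns to each block, filled with zero signal and simulated noise. Divide the rows into $G$ equal groups, and do the same with the columns of each $Y_j$. For $\alpha,\beta\subseteq\{1,\dots,G\}$, let $Y_j[\alpha,\beta]$ be the submatrix with row groups $\alpha$ and column groups $\beta$.

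Given a *seed* $S\in\mathbb R^{B\times K_0}$ with row groups $S_g$, define subspaces recursively by
$$\begin{aligned}
\mathbb E^0(\alpha,\beta)&=\bigoplus_{g\in\alpha}\operatorname{col}(S_g),\\
\mathbb F_j^t(\alpha,\beta)&=\bigoplus_{g\in\beta}Y_j[\alpha,g]^\top\,\mathbb E^t(\alpha,\beta\setminus\{g\}),\\
\mathbb E^{t+1}(\alpha,\beta)&=\bigoplus_{g\in\alpha}\Big(\operatorname{col}(S_g)+\sum_jY_j[g,\beta]\,\mathbb F_j^t(\alpha\setminus\{g\},\beta)\Big).
\end{aligned}\tag{4.5}$$
The summand indexed by $g$ is supported on the coordinates of group $g$. A subspace indexed by $(\alpha,\beta)$ depends only on the submatrices $Y_j[\alpha,\beta]$ and on the rows of $S$ in $\alpha$. For $t\le T$, all dimensions are bounded by a constant $D$ that does not depend on $B$ or $m$.

Write $\mathbb E=\mathbb E^T$ and $\mathbb F_j=\mathbb F_j^{T-1}$ when $\alpha$ and $\beta$ contain all groups. Define
$$\mathbb M(Y,S)=\{[X_1',\dots,X_J']:\ \operatorname{col}X_j'\subseteq\mathbb E,\ \operatorname{row}X_j'\subseteq\mathbb F_j\}.$$
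This linear space has dimension at most $JD^2$.

**Algorithm 1.**

1. Replace each $Y_j$ by $OY_jO_j$, where $O,O_1,\dots,O_J$ are independent Haar orthogonal matrices.
2. Draw a standard Gaussian $Z'$. Put $Y'=(Y+\sqrt\varepsilon Z')/\sqrt{1+\varepsilon}$ and $Y''=Y-Z'/\sqrt\varepsilon$.
3. Draw $M=\lceil e^{3\zeta K_0B}\rceil$ independent standard Gaussian seeds $S^{(l)}$, and put $\mathbb M_l=\mathbb M(Y',S^{(l)})$. Let $\mathbb M_0$ be the span of a best rank-$K_0$ approximation of $Y'$.
4. Find a point of $\bigcup_{l=0}^M\mathbb M_l$ nearest to $Y''$. Undo the rotations and the padding, and output the result.

### 4.4. The risk bound

In this subsection, $o(\cdot)$ refers to $m\to\infty$ with $m\le\gamma B$, uniformly over $X$ of rank at most $K_0$. The symbols $X$ and $Y$ denote the matrices after step 1. The rotated noise is standard Gaussian and independent of the rotations. We write
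$$X_j=UA_j,\qquad A_j=C_jV_j^\top,$$
where $U$ and $V_j$ are uniformly random orthonormal frames with $K$ and $d_j$ columns.

First, we analyze a seed that carries a small amount of information about $U$.

**Proposition 4.3.** *Let $S=\sqrt{2\zeta B}\,[U,0]+Z_0$, where $Z_0$ is an independent standard Gaussian matrix. With probability $1-o(1)$,*
$$\operatorname{dist}^2(X,\mathbb M(Y,S))\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\Delta(X).\tag{4.6}$$

*Proof.* Assume $X\ne0$. With probability $1-o(1)$, every group satisfies
$$U_g^\top U_g=\frac{I+o(1)}{G},\qquad V_{j,g}^\top V_{j,g}=\frac{I+o(1)}{G}.$$
Condition on such rotations. Put $\theta=1-\varepsilon$, and use (4.1) with $\bar m=m/\theta$ and $\bar B=B/\theta$.

We claim that, with probability $1-o(1)$,
$$U_\alpha^\top(I-\Pi_{\mathbb E^t(\alpha,\beta)})U_\alpha\preceq(1+o(1))\frac{|\alpha|}{G}E_t\tag{4.7}$$
for $t\le T$ and $|\alpha|,|\beta|\ge G-T+t$, and
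$$A_{j,\beta}(I-\Pi_{\mathbb F_j^t(\alpha,\beta)})A_{j,\beta}^\top\preceq(1+o(1))\frac{|\beta|}{G}E_{j,t}\tag{4.8}$$
for $t<T$, $|\alpha|\ge G-T+t$ and $|\beta|\ge G-T+t+1$. All these sets contain at least a fraction $1-\varepsilon/2$ of the groups. The induction below uses Lemma 4.1 a bounded number of times, so a union bound controls all failures.

*The initial step.* Apply Lemma 4.1 to the observation $S_g^\top$, with $F=U_g^\top$, $C=\sqrt{(1+o(1))/G}\,I$ and $\Psi=\zeta BI$. Summing over $g\in\alpha$ gives (4.7) for $t=0$.

*From (4.7) to (4.8).* Fix $g\in\beta$, and condition on the seed and on the data outside column group $g$. Let $\Omega$ be an orthonormal basis of $\mathbb E^t(\alpha,\beta\setminus\{g\})$. Then
$$\Omega^\top Y_j[\alpha,g]=RA_{j,g}+\widetilde Z,\qquad R=\Omega^\top U_\alpha,$$
where $\widetilde Z$ is conditionally standard Gaussian. By (4.7) and $\Theta_t\succeq\Theta_0\succ0$,
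$$R^\top R\succeq\frac{|\alpha|}{G}\big(\Theta_t-o(1)I\big)\succeq\theta\,\Theta_t.$$
Apply Lemma 4.1 with $n=m/G$, $C=\sqrt{(1+o(1))/G}\,C_j$ and $\Psi=\theta\Theta_t$. It bounds the error in group $g$ by $(1+o(1))E_{j,t}/G$. The groups have disjoint supports, so their errors add up to (4.8).

*From (4.8) to (4.7) at $t+1$.* Fix $g\in\alpha$, and condition on the data and the seed outside row group $g$. Let $\Omega_j$ be an orthonormal basis of $\mathbb F_j^t(\alpha\setminus\{g\},\beta)$. Stack $S_g^\top$ and the matrices $\Omega_j^\top Y_j[g,\beta]^\top$. The result has the form $RU_g^\top+\widetilde Z$, where $\widetilde Z$ is conditionally standard Gaussian and
$$R^\top R=2\zeta BI+\sum_jA_{j,\beta}\Omega_j\Omega_j^\top A_{j,\beta}^\top.$$
By (4.8), the $j$-th term of the sum is at least
$$\frac{|\beta|}{G}\big((1-o(1))Q_{j,t}-o(1)E_{j,t}\big)\succeq\theta Q_{j,t}-o(B)I.$$
Here we used $E_{j,t}\preceq\bar m\,\Theta_t^{-1}\preceq O(B)I$, which holds however large $X$ is. Thus $R^\top R\succeq\zeta BI+\theta Q_t$ for large $m$. Lemma 4.1 with $n=B/G$ bounds the error in group $g$ by $(1+o(1))E_{t+1}/G$. This completes the induction.

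*The approximation error.* Put
$$\widetilde E=U^\top(I-\Pi_{\mathbb E})U,\qquad \widetilde E_j=A_j(I-\Pi_{\mathbb F_j})A_j^\top\preceq\Sigma_j.$$
We have shown that $\widetilde E\preceq\lambda E_T$ and $\widetilde E_j\preceq\lambda E_{j,T-1}$, where $1\le\lambda=1+o(1)$. Therefore
$$\begin{aligned}
\|X_j-\Pi_{\mathbb E}X_j\Pi_{\mathbb F_j}\|_F^2&=\operatorname{tr}\big(\widetilde E(\Sigma_j-\widetilde E_j)\big)+\operatorname{tr}\widetilde E_j\\
&\le\lambda\big[\operatorname{tr}(E_T\Sigma_j)+\operatorname{tr}(\Theta_T\widetilde E_j)\big]\\
&\le\lambda^2\big[\operatorname{tr}(E_T\Sigma_j)+\operatorname{tr}(\Theta_TE_{j,T-1})\big].
\end{aligned}$$
Summing over $j$ and applying Lemma 4.2 proves (4.6). ∎

Next, we remove the informative seed and bound the cost of selection.

**Theorem 4.4.** *Fix $J$, $K_0$, $\gamma$ and $\delta>0$. For all sufficiently large $m\le\gamma B$, there is an estimator such that*
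$$\mathbb E\|\widehat X-X\|_F^2\le(1+\delta)\Big(B\operatorname{rank}X+m\sum_j\operatorname{rank}X_j\Big)+\delta B$$
*for every $X$ of rank at most $K_0$.*

*Proof.* We use Algorithm 1. The matrix $Y'$ is an observation of $X/\sqrt{1+\varepsilon}$ with standard Gaussian noise. Call a seed *good* if (4.6) holds for this signal and $Y'$.

By Proposition 4.3 and Markov's inequality, with probability $1-o(1)$ over $Y'$ and the rotations, the informative seed is good with conditional probability at least $1/2$. Its likelihood ratio with respect to a standard Gaussian seed has second moment $e^{2\zeta KB}$. By the Cauchy–Schwarz inequality, a standard Gaussian seed is then good with conditional probability at least $\frac14e^{-2\zeta K_0B}$. Hence at least one of the $M$ seeds is good with probability $1-o(1)$.

On the remaining event we use $\mathbb M_0$. A best rank-$K_0$ approximation differs from the signal by a matrix of rank at most $2K_0$, whose operator norm is at most twice that of the noise. It follows that $\mathbb E\operatorname{dist}^4(X,\mathbb M_0)=O(B^2)$.

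Let $X_*\in\mathbb M_{l_*}$ be a point of $\bigcup_l\mathbb M_l$ nearest to $X$, and put $e_*=\|X_*-X\|_F$. The two estimates above and the Cauchy–Schwarz inequality give
$$\mathbb Ee_*^2\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\,\Delta(X)+o(B).$$

The noise $Y''-X$ has variance $1+1/\varepsilon$ and is independent of the subspaces and of $l_*$. Put
$$\xi=\max_l\|\Pi_{\mathbb M_l+\mathbb M_{l_*}}(Y''-X)\|_F,\qquad e=\|\widehat X-X\|_F.$$
The inequality $\|Y''-\widehat X\|_F\le\|Y''-X_*\|_F$ gives $e^2-e_*^2\le2\xi(e+e_*)$. Hence $e\le e_*+2\xi$.

A $\chi^2$ variable with $k$ degrees of freedom satisfies $\mathbb Ee^{\chi^2/4}=2^{k/2}$. Jensen's inequality therefore gives
$$\mathbb E\xi^2\le4(1+1/\varepsilon)\big(\log(M+1)+JD^2\big).$$
By the choice of $\zeta$, for large $m$,
$$\mathbb Ee^2\le(1+\varepsilon)\,\mathbb Ee_*^2+4(1+1/\varepsilon)\,\mathbb E\xi^2\le\frac{(1+\varepsilon)^4}{1-\varepsilon}\,\Delta(X)+\varepsilon B.$$
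Padding changes $B$ and $m$ by a factor $1+o(1)$. Choosing $\varepsilon$ small in terms of $\delta$ finishes the proof. ∎

## 5. Application to HSI Denoising

### 5.1. Overlapping full band blocks

Take $q_3=1$ and ranks $(b_1,b_2,r)$. Thus the spectra in each block span a space of dimension at most $r$. Put
$$P=b_1b_2,\qquad B=b_3,\qquad H=h_1h_2.$$
The strides divide the image plane into *cells* of $P/H$ pixels, and each block consists of $h_1\times h_2$ cells.

The next lemma shows that overlap forces the global rank and the ranks of the cells to share one budget.

**Lemma 5.1.** *Let subspaces $V_c$ be indexed by the cells of a $kh_1\times kh_2$ grid. Suppose that the subspaces in every $h_1\times h_2$ rectangle span a space of dimension at most $r$. Put $K=\dim\sum_cV_c$ and $d_c=\dim V_c$. Then, for all $B,m>0$,*
$$BK+m\sum_cd_c\le(k+1)^2\,r\max\{Hm,\;B+m\}.$$

*Proof.* Put $V_c=\{0\}$ outside the grid, and order the cells lexicographically. Let $\kappa_c$ be the dimension that $V_c$ adds to the sum of all earlier subspaces. Then $\sum_c\kappa_c=K$.

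Within a rectangle $W$, each cell adds at least $\kappa_c$, and the first cell $c_0$ adds $d_{c_0}$. Hence
$$d_{c_0}+\sum_{c\in W\setminus\{c_0\}}\kappa_c\le r.$$
At most $(k+1)^2H$ translates of the rectangle meet the grid. Each cell is the first cell of one translate and a later cell of $H-1$ translates. Summing over the translates, with $s=\sum_cd_c-K\ge0$, gives
$$HK+s\le(k+1)^2Hr.$$
The claim follows from
$$BK+m\sum_cd_c=(B+m)K+ms\le\max\Big\{\frac{B+m}{H},\,m\Big\}(HK+s).\qquad∎$$

**Theorem 5.2.** *For full band blocks with $r\le\min\{P,B\}$ and any strides,*
$$\operatorname{risk}(\mathbb V_h)\ge r\max\{P,\;B+P/H-r\}.$$
*For every $r$ and $\delta>0$ there is a number $M_0$, independent of the strides, such that*
$$\operatorname{risk}(\mathbb V_h)\le(1+\delta)\,r\max\{P,\;B+P/H\}$$
*whenever $\min\{P,B,q_1,q_2\}\ge M_0$.*

*Proof.* For the lower bound we apply Lemma 2.1 to three families in $\mathbb V_h$.

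- Images whose spectra lie in one fixed $r$-dimensional space form a family of dimension $NrP$.
- If $P/H\ge r$, place an arbitrary rank-$r$ matrix in the first cell of every tile and zeros elsewhere. Each block contains exactly one such cell. This family has dimension $Nr(B+P/H-r)$.
- If $P/H<r$, allow arbitrary spectra on $r$ residue classes of pixels modulo $(b_1,b_2)$ and zeros elsewhere. This family has dimension $NrB\ge Nr(B+P/H-r)$.

For the upper bound, take $\sigma=1$ and fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ below are absolute.

Suppose first that $B\le\varepsilon P$. Apply Theorem 4.4 to each tile, viewed as a matrix with $P$ rows and $B$ columns, with $J=1$. The risk per tile is at most $(1+O(\varepsilon))rP$.

Suppose now that $B>\varepsilon P$, and put $k=\lceil1/\varepsilon\rceil$. We choose working cells of $m$ pixels and a pattern $h_1'\times h_2'$, with $H'=h_1'h_2'$, as follows.

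- If $h_1,h_2\le k^2$, keep the original cells and take $h'=h$.
- Otherwise, say $h_1>k^2$. Merge $\lfloor h_1/k\rfloor\times h_2$ original cells into one working cell and take $(h_1',h_2')=(k,1)$. Then $m\le\varepsilon P$ and $(1-\varepsilon)P\le H'm\le P$.

In both cases, the part of any $h_1'\times h_2'$ rectangle of working cells that lies in the image is contained in a block. Moreover,
$$\max\{H'm,\;B+m\}\le(1+\varepsilon)\max\{P,\;B+P/H\}.$$

Extend the image by zero signal and simulated noise, and cover it by disjoint regions of $kh_1'\times kh_2'$ working cells. If $q_1,q_2\ge k^2$, then $(1+O(\varepsilon))N/k^2$ regions suffice.

A region has $J\le k^6$ cells and spectral rank at most $k^2r$. Also $(1-\varepsilon)P/k^4\le m\le B/\varepsilon$. So Theorem 4.4 applies to each region once $P$ exceeds a threshold that depends only on $r$ and $\varepsilon$. By Lemma 5.1, the risk on one region is at most
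$$(1+\varepsilon)(k+1)^2\,r\max\{H'm,\;B+m\}+\varepsilon B.$$
Multiply by the number of regions, divide by $N$, and choose $\varepsilon$ small. ∎

**Corollary 5.3.** *Fix $r$ and let $\min\{P,B,q_1,q_2\}\to\infty$. Compared with disjoint blocks, $H$-fold overlap lowers the minimax risk by the factor*
$$(1+o(1))\,\frac{P+B}{\max\{P,\;B+P/H\}}.$$
*The fraction is at most $2-1/H$, with equality when $B=(1-1/H)P$. If $B<P$, then $H\ge P/(P-B)$ already gives the full asymptotic gain.*

*Proof.* Apply Theorem 5.2 with the given $H$ and with $H=1$. As a function of $B/P$, the fraction increases up to $B/P=1-1/H$ and is nonincreasing afterwards. If $H\ge P/(P-B)$, its denominator takes its smallest possible value $P$. ∎

For example, if $B\le3P/4$, a stride of half a block in both spatial directions is asymptotically as good as a stride of one pixel.

### 5.2. Two related priors

The same results settle locally low-rank matrices and the combination of a global with a local spectral constraint.

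**Corollary 5.4.**

(i) *Fix $r$. Consider $q_1b_1\times q_2b_2$ matrices all of whose contiguous $b_1\times b_2$ submatrices have rank at most $r$. As $\min\{b_1,b_2,q_1,q_2\}\to\infty$, the minimax squared error per entry is $(1+o(1))\,\sigma^2r/\min\{b_1,b_2\}$.*

(ii) *Fix $N$, $\gamma$ and $r\le K\le Nr$. Consider HSIs of spectral rank at most $K$ that consist of $N$ disjoint full band blocks, each of spectral rank at most $r$. As $P\to\infty$ with $P\le\gamma B$, the total minimax squared error is $(1+o(1))\,\sigma^2(KB+NrP)$.*

*Proof.* (i) Cut the columns into $q_2$ slabs. This gives an HSI of size $q_1b_1\times q_2\times b_2$ with blocks of size $b_1\times1\times b_2$, so $H=P=b_1$ and $B=b_2$. Theorem 5.2 gives the upper bound. For the lower bound, apply Lemma 2.1 to matrices supported on $r$ residue classes of rows modulo $b_1$, or of columns modulo $b_2$.

(ii) The upper bound is Theorem 4.4. For the lower bound, fix matrices $C_j\in\mathbb R^{K\times r}$ of rank $r$ whose columns together span $\mathbb R^K$. The blocks
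$$X_j=\begin{bmatrix}I\\U'\end{bmatrix}C_j\,[\,I,\;V_j'\,]$$
determine $U'$ and the $V_j'$ linearly. They form a manifold of dimension $K(B-K)+Nr(P-r)$, and Lemma 2.1 applies. ∎

### 5.3. The parameters of MLTL2p

The second phase of MLTL2p uses local blocks of size $32\times32\times32$ and rank $(26,26,3)$ [13]. Here $\Gamma=2028$ and $\Lambda=1760$, so the core dominates. Disjoint blocks have $2427$ degrees of freedom per tile. If $q_1=q_2=q_3=q$, Theorem 3.3 gives
$$2028\le\operatorname{dof}(\mathbb V_b)\le2028+399/q.$$
No amount of overlap removes more than $16.5\%$ of the degrees of freedom, and the value $2028$ is reached in the limit of large images.

MLTL2p also imposes the global rank $(102,102,5)$ on images of size $128\times128\times128$. By (2.1), this constraint alone leaves $57939$ degrees of freedom. The periodic grid of Lemma 3.2, with $s_i=n_i$, has size $104\times104\times12$, so it contains a grid of size $102\times102\times5$. Every tensor supported on that smaller grid satisfies the global constraint and all local constraints, so at least $52020$ degrees of freedom remain. By Lemma 2.1, every estimator has worst-case mean squared error at least $0.0248\,\sigma^2$ per entry over the images that satisfy both priors. This bound does not cover the nonlocal prior of [13], and it does not limit the error on a particular scene.

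## 6. Conclusions

Overlap turns a sum of parameter counts into a maximum. For large full band blocks of fixed spectral rank in a large image, this gives the sharp minimax constant for every stride and limits the gain from overlap to a factor of two, or about 3 dB. For Tucker blocks, it gives the large-image degrees of freedom exactly when the core dominates, and asymptotically when each rank is small compared with the product of the other two.

Three questions remain open here. We do not know whether a polynomial-time estimator attains the constant in Theorem 5.2. For general Tucker blocks we have only a lower bound on the risk. Our dimension bounds also need not match when $\Lambda>\Gamma$ and $\rho$ is not small.
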